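\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}

\begin{document}

\title{Cyclic Versus Probabilistic Scheduling with Dedicated and Shared Exponential Servers:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a generate-at-will status update system in which every source has its own exponential server and all sources share one more exponential server, whose rate is the same for all of them. Liyanaarachchi, Ulukus and Akar showed by an approximation argument that the optimal weighted age of information (AoI) under cyclic scheduling of the shared server is at most that under probabilistic scheduling. We give a short proof which involves no approximation. The average AoI of a source is a positive linear combination of the probabilities that consecutive scheduling decisions miss that source, and a suitably filled and shuffled pattern increases none of these probabilities on average. The proof also bounds the length of the pattern, and it gives a strict inequality whenever an optimal probabilistic scheduler serves at least two sources. In the remaining case, we show that the two optimal values are equal.
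\end{abstract}

\section{Introduction}
A remote monitor is useful only as long as its information is fresh. Freshness is commonly measured by the age of information (AoI), which at time $t$ equals $t$ minus the largest timestamp delivered so far \cite{survey}. When several sources compete for a server and the scheduler cannot observe their ages, two simple options are to draw a source at random for each transmission (\emph{probabilistic} scheduling) and to repeat a finite pattern (\emph{cyclic} scheduling).

Liyanaarachchi, Ulukus and Akar \cite{LUA} compare these options in a \emph{generate-at-will} (GAW) system with one dedicated server per source and one shared server. All service times are exponential, and the shared rate does not depend on the source. Their Theorem~1 states that the best cyclic scheduler has a lower weighted AoI than the best probabilistic one. Their proof cuts the random schedule into long blocks and compares each block with its periodic repetition. Since the two systems enter a block with different ages, it needs a reset event, two time scales, and several error estimates for areas under the age curve. It ends with an inequality that holds up to an arbitrary $\epsilon>0$, and hence gives a non-strict comparison of the optimal values.

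In this work, we prove the theorem for the same model by comparing two series term by term. Our contributions are the following:
\begin{itemize}
    \item We give a self-contained proof that uses one formula for the average AoI and one elementary inequality between means. It has no reset event and no error terms.
    \item The same proof shows that a probabilistic scheduler whose smallest positive probability is $p_{\min}$ is matched or beaten by a pattern of length $\lceil 1/p_{\min}\rceil$. For an optimal probabilistic scheduler that serves at least two sources, the improvement is strict.
    \item By a separate argument, we show that no pattern beats an optimal probabilistic scheduler that serves only one source. This determines exactly when the inequality of \cite{LUA} is strict.
\end{itemize}

Section~\ref{sec:rel} reviews earlier work, and Sections~\ref{sec:model} and \ref{sec:pol} fix the model and the policies. Section~\ref{sec:aoi} derives the AoI formula, Section~\ref{sec:opt} states the theorems, Section~\ref{sec:cyc} builds the pattern, and Section~\ref{sec:con} concludes. The proof of the main theorem consists of the derivation of \eqref{eqn:age}, the construction in Section~\ref{sec:cyc}, and Appendix~\ref{app:main}.

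\section{Related Work}\label{sec:rel}
Periodic schedules have long been studied for maintenance and broadcast problems, where the cost grows linearly with the time since the last service \cite{AGH,BBNS}. For AoI, the works in \cite{GAU,ALU} design cyclic schedulers for a single GAW server, and \cite{GAU} finds the optimal pattern for two sources. Independent random choices have also been compared with more regular random schedules in network probing \cite{probe}, where uniformly random permutations appear in a symmetric example, and in security games \cite{KST}.

We borrow several known ideas. The age of a parallel system is the minimum of the ages of its branches, so that tail probabilities multiply when the branches are independent; see \cite{Fidler}. Our way of filling the pattern is a variant of \emph{residual resampling} from sequential Monte Carlo methods \cite{LiuChen}. Comparing a shuffled list with independent draws is in the spirit of Hoeffding's comparison of sampling with and without replacement \cite{Hoeffding}. The inequality that we need is due to Maclaurin \cite[Thm.~52]{HLP}, and we include its standard smoothing proof.

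Our starting point is \cite{LUA}, which contains the only earlier proof of the theorem that we know of. We share with it the last step, namely that some pattern is at least as good as an average over patterns. The difference lies in the patterns that are averaged. A block of independent draws, as in \cite{LUA}, may omit a source, and its repetition then omits that source forever. This loss has to be made small by taking long blocks. Our patterns always contain every source of positive probability, and there is no loss to estimate.

\section{System Model}\label{sec:model}
We use the model of \cite{LUA}. There are $N$ sources. Source-$n$ reaches the monitor through a dedicated server $S_n$ of rate $\mu_n>0$ and through a shared server $S$ of rate $\mu>0$. All service times are independent and exponential. Whenever a server delivers a packet, it at once starts serving a newly generated one. Hence, the delivery instants of the $N+1$ servers form independent Poisson processes, regardless of which sources are scheduled on $S$.

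The monitor keeps the freshest packet of each source and ignores older ones. Let $\Delta_n(t)$ be the resulting AoI of source-$n$, and let $\Delta_n$ have its steady-state distribution. For weights $w_n\geq0$ that sum to one, the expected weighted AoI is
\begin{align}
    W=\sum_{n=1}^N w_n\e[\Delta_n].
\end{align}

\section{Scheduling Policies}\label{sec:pol}
A scheduler chooses the source of each packet served by $S$. For both policies below, the sequence of choices is independent of the service times. For $j\geq0$, the \emph{miss probability} $m_n(j)$ is the steady-state probability that none of the first $j$ choices after a fixed time is source-$n$. In particular, $m_n(0)=1$.

\subsection{Probabilistic Scheduler}
A probabilistic scheduler (PS) makes independent choices from a probability mass function (pmf) $\bm p=(p_1,\dots,p_N)$. Thus, with the convention $0^0=1$,
\begin{align}
    m_n(j)=(1-p_n)^j.
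\end{align}
We write $W(\bm p)$ for its weighted AoI, and we say that it \emph{serves} source-$n$ if $p_n>0$.

\subsection{Cyclic Scheduler}
A cyclic scheduler (CS) repeats a pattern $C=[c_1,\dots,c_K]$, which need not contain all sources. Its position in the pattern advances cyclically at rate $\mu$. In steady state, the position at a fixed time is therefore uniform and, by memorylessness, independent of all later delivery instants. Hence, its miss probability $m_n^C(j)$ is the fraction of the $K$ starting positions from which $j$ consecutive entries of the repeated pattern avoid $n$. We write $W(C)$ for its weighted AoI.

\section{AoI Analysis}\label{sec:aoi}
Let the system be in steady state under either policy, and fix $x>0$. We have $\Delta_n(x)\geq x$ exactly when no source-$n$ packet is both generated and delivered in $(0,x]$.

Server $S_n$ carries no such packet exactly when it has at most one delivery in $(0,x]$, which has probability $(1+\mu_nx)e^{-\mu_nx}$. Let $M_x$ be the number of packets that $S$ both starts and finishes in $(0,x]$, so that $M_x=\max\{Z-1,0\}$ with $Z$ Poisson of mean $\mu x$. Given $M_x=j$, these packets correspond to the first $j$ choices after time $0$, and they all miss source-$n$ with probability $m_n(j)$. By independence of the two servers,
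\begin{align}
    \pr(\Delta_n\geq x)=(1+\mu_nx)e^{-\mu_nx}\sum_{j\geq0}\pr(M_x=j)\,m_n(j).
\end{align}
Integrating over $x$ gives
\begin{align}
    \e[\Delta_n]=\sum_{j\geq0}d_{n,j}\,m_n(j), \label{eqn:age}
\end{align}
where
\begin{align}
    d_{n,j}=\int_0^\infty(1+\mu_nx)e^{-\mu_nx}\,\pr(M_x=j)\,dx. \label{eqn:d}
\end{align}
The coefficients $d_{n,j}$ are positive, their sum over $j$ is $2/\mu_n$, and they do not depend on the scheduler. We will not need their values.

\section{Optimal Probabilistic Scheduler}\label{sec:opt}
By \eqref{eqn:age}, the weighted AoI of a PS is
\begin{align}
    W(\bm p)=\sum_nw_n\sum_{j\geq0}d_{n,j}(1-p_n)^j. \label{eqn:ps}
\end{align}
The series converges uniformly, so $W$ attains its minimum $W_{\mathrm{PS}}$ at some pmf $\bm p^*$. The optimal cyclic value is $W_{\mathrm{CS}}=\inf_CW(C)$, taken over all finite patterns. We neither assume nor claim that this infimum is always attained.

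The following result, proved in Appendix~\ref{app:main}, contains \cite[Thm.~1]{LUA}.

\begin{theorem}\label{thm:main}
In the system of Section~\ref{sec:model}, let $\bm p$ be any pmf, let $p_{\min}$ be its smallest positive entry, and let $K\geq1/p_{\min}$ be an integer. Then, some pattern $C$ of length $K$ satisfies
\begin{align}
    W(C)\leq W(\bm p),
\end{align}
with strict inequality if $w_n>0$ and $0<p_n<1$ for some $n$. In particular, $W_{\mathrm{CS}}\leq W_{\mathrm{PS}}$, and $W_{\mathrm{CS}}<W_{\mathrm{PS}}$ if an optimal PS serves at least two sources.
\end{theorem}

The last condition cannot be dropped, as the next result shows. Its proof is in Appendix~\ref{app:eq}, and it is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:eq}
In the system of Section~\ref{sec:model}, if an optimal PS serves only one source, then $W_{\mathrm{CS}}=W_{\mathrm{PS}}$. For any fixed $N$ and service rates, this happens whenever one weight is sufficiently close to one.
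\end{theorem}

\section{Cyclic Scheduler Construction}\label{sec:cyc}
Let $\bm p$ and $K$ be as in Theorem~\ref{thm:main}, and let $A=\{n:p_n>0\}$. The numbers $Kp_n-1$, $n\in A$, are non-negative and sum to $K-|A|$. We build a random pattern $C$ of length $K$ in three steps:
\begin{enumerate}
    \item List each source in $A$ once.
    \item If $K>|A|$, append $K-|A|$ independent entries, each equal to $n\in A$ with probability $(Kp_n-1)/(K-|A|)$.
    \item Shuffle the list by an independent, uniformly random permutation.
\end{enumerate}
The pattern is drawn once and then repeated forever. By construction, every source $n\in A$ appears in it at least once, and $Kp_n$ times on average.

For example, let $\bm p=(3/5,2/5)$ and $K=3$. Up to rotation, $C$ is $[1,1,2]$ with probability $4/5$ and $[1,2,2]$ with probability $1/5$. For $j=1,2,3$, the average miss probabilities of source-$2$ are $3/5$, $4/15$ and $0$, while those of the PS are $3/5$, $9/25$ and $27/125$.

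\section{Conclusion}\label{sec:con}
For exponential dedicated servers and an exponential shared server with a common rate, we reduced the comparison of cyclic and probabilistic scheduling to a comparison of miss probabilities. A shuffled pattern then proves the theorem of \cite{LUA} with an explicit pattern length, and with strict inequality in every case where strict inequality is true. Our argument relies on the delivery instants being independent of the schedule, so it does not cover shared service rates that depend on the source. It also gives no guarantee for the particular heuristics proposed in \cite{LUA}. Both are natural questions for further study.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $C$ be the random pattern of Section~\ref{sec:cyc}, and let $\e_C$ denote the average over $C$. We claim that, for all $n$ and $j$,
\begin{align}
    \e_C[m_n^C(j)]\leq(1-p_n)^j. \label{eqn:miss}
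\end{align}
This is trivial if $p_n=0$ or $j=0$, so let $n\in A$ and $j\geq1$. If $j\geq K$, the left side is zero because $C$ contains $n$.

For $j<K$, let $q_i$ be the probability that the $i$th entry of the unshuffled list differs from $n$. The list has $Kp_n$ copies of $n$ on average, so the mean of $q_1,\dots,q_K$ is $\bar q=1-p_n$. The entries of the list are independent, and any $j$ cyclically consecutive positions of $C$ receive a uniformly random set of $j$ of them. Therefore,
\begin{align}
    \e_C[m_n^C(j)]=\binom{K}{j}^{-1}\sum_{\substack{I\subseteq\{1,\dots,K\}\\|I|=j}}\ \prod_{i\in I}q_i\leq\bar q^{\,j}, \label{eqn:mac}
\end{align}
where the last step is Maclaurin's inequality. To verify it, note that the sum depends on any two of its variables $a,b$ as $\alpha+\beta(a+b)+\gamma ab$ with $\gamma\geq0$. If the $q_i$ are not all equal, replace two values $a<\bar q<b$ by $\bar q$ and $a+b-\bar q$. This preserves their sum and increases their product by $(\bar q-a)(b-\bar q)$. After at most $K$ such steps, all values equal $\bar q$, and the middle expression in \eqref{eqn:mac} has reached $\bar q^{\,j}$ without decreasing. This proves \eqref{eqn:miss}.

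Now, multiply \eqref{eqn:miss} by $w_nd_{n,j}$ and sum over $n$ and $j$. By \eqref{eqn:age},
\begin{align}
    \e_C[W(C)]\leq W(\bm p). \label{eqn:avg}
\end{align}
If $w_n>0$ and $0<p_n<1$, then \eqref{eqn:miss} is strict at $j=K$, and so is \eqref{eqn:avg}. Some realization of $C$ has weighted AoI at most $\e_C[W(C)]$, and this is the required pattern.

Finally, take $\bm p=\bm p^*$ to obtain $W_{\mathrm{CS}}\leq W_{\mathrm{PS}}$. An optimal PS serves some source $n$ with $w_n>0$, since otherwise, by \eqref{eqn:ps}, any PS that does so would be better. If it serves at least two sources, then $0<p_n^*<1$, and the inequality is strict. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:eq}}\label{app:eq}
Let $\bm u=(1,0,\dots,0)$, and for a pmf $\bm f$, let $D(\bm f)$ be the right derivative of $W((1-s)\bm u+s\bm f)$ at $s=0$. Since $\e[M_x]\leq\mu x$, \eqref{eqn:d} gives $\sum_jj\,d_{n,j}<\infty$. We may thus differentiate \eqref{eqn:ps} term by term, which yields
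\begin{align}
    D(\bm f)=w_1d_{1,1}(1-f_1)-\sum_{n\neq1}w_nf_n\sum_{j\geq0}j\,d_{n,j}. \label{eqn:der}
\end{align}

Suppose that an optimal PS serves only one source. After relabeling, it is $\bm u$, and so $D(\bm f)\geq0$ for every $\bm f$. Take any pattern $C$, and let $f_n$ be the fraction of its entries that equal $n$. Then, $m_1^C(0)=1$ and $m_1^C(1)=1-f_1$, while the union bound gives $m_n^C(j)\geq1-jf_n$ for $n\neq1$. Substituting these into \eqref{eqn:age} and dropping the terms with $n=1$ and $j\geq2$, we get
\begin{align}
    W(C)&\geq w_1\big(d_{1,0}+d_{1,1}(1-f_1)\big)\nonumber\\
    &\quad+\sum_{n\neq1}w_n\sum_{j\geq0}d_{n,j}(1-jf_n)\nonumber\\
    &=W(\bm u)+D(\bm f)\geq W_{\mathrm{PS}}.
\end{align}
The pattern $[1]$ is the same policy as $\bm u$, so $W_{\mathrm{CS}}=W_{\mathrm{PS}}$.

For the second statement, let $w_1$ be so close to one that $w_1d_{1,1}\geq w_n\sum_jj\,d_{n,j}$ for all $n\neq1$. Since $1-f_1=\sum_{n\neq1}f_n$, \eqref{eqn:der} gives $D(\bm f)\geq0$ for every $\bm f$. The function in \eqref{eqn:ps} is convex, and hence $\bm u$ is optimal. \hfill$\blacksquare$

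\end{document}
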